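# A short convergence analysis of the sequential subspace projection method for Z-eigenvalues of supersymmetric tensors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The sequential subspace projection method (SSPM) of Hao, Cui and Dai computes a Z-eigenpair of a supersymmetric tensor by maximizing a homogeneous polynomial over a sequence of great circles. In this paper, we derive their convergence theorem from one inequality: a step of SSPM is at least as good as any gradient step for the Rayleigh quotient of the tensor. Passing to the limit in this inequality shows that every accumulation point is a Z-eigenvector. If the iterates tend to a point satisfying the second order sufficient condition, expanding the same inequality at that point shows that the objective values converge linearly. The proof uses only Taylor's formula and the spectral theorem for symmetric matrices. It yields the classical convergence factor of steepest descent, which is smaller than the bound of Hao, Cui and Dai.

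KEY WORDS: Z-eigenvalue; supersymmetric tensor; subspace projection; Rayleigh quotient; global convergence; linear convergence

## 1. INTRODUCTION

The spectral theory of supersymmetric tensors goes back to Qi [1] and Lim [2]. Let $m,n\geqslant 2$, and let $\mathcal A=(a_{i_1,\ldots,i_m})$ be a real tensor of order $m$ and dimension $n$ that is supersymmetric, that is, unchanged by permutations of its indices. Write

$$f(\mathbf x)=\frac1m\,\mathcal A\mathbf x^m=\frac1m\sum_{i_1,\ldots,i_m=1}^n a_{i_1,\ldots,i_m}x_{i_1}\cdots x_{i_m},\qquad \mathcal A\mathbf x^{m-1}=\nabla f(\mathbf x).$$

A Z-eigenpair of $\mathcal A$ is a pair $(\lambda,\mathbf x)\in\mathbb R\times\mathbb R^n$ with

$$\mathcal A\mathbf x^{m-1}=\lambda\mathbf x,\qquad \|\mathbf x\|=1, \tag{1.1}$$

where $\|\cdot\|$ is the Euclidean norm. Thus the Z-eigenvectors are the critical points of $f$ on the unit sphere.

Several ascent methods are available for (1.1). Kolda and Mayo [3] analyzed the shifted power method. Hao, Cui and Dai [4] applied SSPM, which maximizes $f$ over the unit circle of a plane at each iteration. Their main result [4, Theorem 4.5] assumes that the iterates tend to a point satisfying the second order sufficient condition. It concludes that the limit gives a Z-eigenpair and that the objective values converge linearly. Yu *et al.* [5] viewed SSPM as a gradient method with optimal stepsize and adapted the analysis to an inexact line search.

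From this viewpoint, the theorem belongs to the theory of steepest descent on manifolds. Luenberger [6] found the asymptotic factor for exact searches along geodesics by means of the Kantorovich inequality. Smith [7, Theorem 3.3] gave the shortest earlier proof of linear convergence on a manifold that we know, and Absil *et al.* [8, Chapter 4] treated more general line searches. The proofs in [4, 5, 7, 8] all rest on two separate estimates. One bounds the gain of a step from below by the squared gradient norm, and the other bounds the remaining error from above by the same quantity.

The purpose of this paper is to prove the theorem of [4], under the same hypotheses and with a smaller constant, without either estimate. We compare SSPM with a fixed gradient step for the quotient $f(\mathbf x)/\|\mathbf x\|^m$. This quotient is invariant under positive scaling, so the constraint disappears and an ordinary Taylor expansion at the limit point suffices.

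The ingredients are known. Comparing an exact line search with a fixed step is a classical device for quadratic functionals; see Kantorovich [9]. The limiting argument in Lemma 3.1 is of the kind used by Curry [10]. Quotients of homogeneous forms appear in [5, 11], and a fixed-step tensor iteration is linearized in [3, Theorem 4.8]. The factor we obtain is Luenberger's. Our contribution is the short proof that results from combining these ideas. It does not depend on any of the cited results.

Section 2 describes SSPM and derives the comparison inequality. Section 3 proves the convergence results, and Section 4 compares the proof with the earlier ones.

## 2. SEQUENTIAL SUBSPACE PROJECTION METHOD

### 2.1. Description of SSPM

Starting from any unit vector $\mathbf x_0$, SSPM [4, Algorithm 3.1] chooses

$$\mathbf x_{k+1}\in\arg\max\{f(\mathbf x):\ \mathbf x\in\mathcal S_k,\ \|\mathbf x\|=1\},\qquad \mathcal S_k=\operatorname{span}\{\mathbf x_k,\mathcal A\mathbf x_k^{m-1}\}. \tag{2.2}$$

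The approximate eigenvalue and the residual are

$$\lambda_k=\mathcal A\mathbf x_k^m,\qquad \mathbf z_k=\mathcal A\mathbf x_k^{m-1}-\lambda_k\mathbf x_k .$$

As in the analysis of [4], we disregard the stopping test and study an infinite sequence. Ties in (2.2) may be broken arbitrarily. The rule also makes sense when $\mathbf z_k=0$, in which case $\mathcal S_k$ is a line.

### 2.2. A scale-invariant view of SSPM

Extend $f$ from the unit sphere so that it is constant along rays:

$$F(\mathbf x)=f\!\left(\frac{\mathbf x}{\|\mathbf x\|}\right)=\frac{f(\mathbf x)}{\|\mathbf x\|^m},\qquad \mathbf x\neq0 .$$

This function is smooth, and

$$\nabla F(\mathbf x)=\frac{\nabla f(\mathbf x)}{\|\mathbf x\|^m}-\frac{mF(\mathbf x)}{\|\mathbf x\|^2}\,\mathbf x. \tag{2.3}$$

In particular, $\nabla F(\mathbf x_k)=\mathbf z_k$.

Let $\mathbf y$ be a positive multiple of $\mathbf x_k$. The vector $\nabla F(\mathbf y)$ lies in $\mathcal S_k$ by (2.3), and it is orthogonal to $\mathbf y$ because $F$ is constant along rays. Hence $\mathbf y+t\nabla F(\mathbf y)$ is a nonzero vector of $\mathcal S_k$, and its normalization is feasible in (2.2). This gives the comparison inequality

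$$F(\mathbf x_{k+1})\ \geqslant\ F\big(\mathbf y+t\nabla F(\mathbf y)\big)\qquad\text{for all } t\in\mathbb R \text{ and all positive multiples } \mathbf y \text{ of } \mathbf x_k. \tag{2.4}$$

We use no other property of the algorithm.

## 3. CONVERGENCE ANALYSIS

We begin with global convergence, which needs no assumption.

**Lemma 3.1**
For every sequence generated by (2.2), $\{\lambda_k\}$ is nondecreasing and has a limit $\lambda^*$. If $\mathbf x^*$ is any accumulation point of $\{\mathbf x_k\}$, then $(\lambda^*,\mathbf x^*)$ is a Z-eigenpair of $\mathcal A$. Moreover, $\mathbf z_k\to0$.

*Proof*
Taking $t=0$ in (2.4) shows that the bounded sequence $\lambda_k=mF(\mathbf x_k)$ is nondecreasing. It therefore converges, and its limit is $\lambda^*=mF(\mathbf x^*)$. Now take $\mathbf y=\mathbf x_k$ in (2.4) and pass to the limit along a subsequence with $\mathbf x_k\to\mathbf x^*$:

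$$F(\mathbf x^*)\geqslant F\big(\mathbf x^*+t\nabla F(\mathbf x^*)\big)\qquad\text{for all } t\in\mathbb R .$$

The right-hand side is maximal at $t=0$, so its derivative there, $\|\nabla F(\mathbf x^*)\|^2$, is zero. By (2.3), $\mathcal A(\mathbf x^*)^{m-1}=\lambda^*\mathbf x^*$. Finally, $\mathbf z_k=\nabla F(\mathbf x_k)\to0$, because the sphere is compact and $\nabla F$ vanishes at every accumulation point. □

For the rate, we adopt the hypothesis of [4, Assumption 4.3].

**Assumption 3.2**
The iterates converge to a point $\mathbf x^*$, and the quadratic form $\mathbf w^T\big(\lambda^*I-\nabla^2f(\mathbf x^*)\big)\mathbf w$ is positive definite on $\mathcal T=\{\mathbf w:\mathbf w^T\mathbf x^*=0\}$.

Let $\mu_1\geqslant\mu_{n-1}>0$ be the largest and smallest values of this form on the unit vectors of $\mathcal T$, and put

$$\rho=\frac{\mu_1-\mu_{n-1}}{\mu_1+\mu_{n-1}}\in[0,1),\qquad e_k=f(\mathbf x^*)-f(\mathbf x_k)=\frac{\lambda^*-\lambda_k}{m}\geqslant0 .$$

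**Theorem 3.3**
Let $\{\mathbf x_k\}$ be generated by (2.2) and satisfy Assumption 3.2. Then $(\lambda_k,\mathbf x_k)$ converges to the Z-eigenpair $(\lambda^*,\mathbf x^*)$, and

$$e_{k+1}\leqslant\rho^2e_k+O\big(e_k^{3/2}\big)\qquad\text{as } k\to\infty. \tag{3.5}$$

In particular, $f(\mathbf x_k)\to f(\mathbf x^*)$ Q-linearly, with asymptotic factor at most $\rho^2<1$.

*Proof*
Lemma 3.1 gives the first assertion and $\nabla F(\mathbf x^*)=0$. With $H=-\nabla^2F(\mathbf x^*)$, Taylor's formula for $\mathbf d\to0$ in $\mathbb R^n$ reads

$$\nabla F(\mathbf x^*+\mathbf d)=-H\mathbf d+O(\|\mathbf d\|^2),\qquad F(\mathbf x^*)-F(\mathbf x^*+\mathbf d)=\tfrac12\mathbf d^TH\mathbf d+O(\|\mathbf d\|^3). \tag{3.6}$$

Since $\nabla F$ vanishes on the whole ray through $\mathbf x^*$, we have $H\mathbf x^*=0$, so the symmetric matrix $H$ maps $\mathcal T$ into itself. At $\mathbf x^*$, both $\|\mathbf x\|$ and $F(\mathbf x)$ have zero derivative in any direction $\mathbf w\in\mathcal T$. Differentiating (2.3) in such a direction therefore gives $H\mathbf w=\lambda^*\mathbf w-\nabla^2f(\mathbf x^*)\mathbf w$. Hence every eigenvalue $\mu$ of $H$ on $\mathcal T$ lies in $[\mu_{n-1},\mu_1]$, and

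$$|1-t\mu|\leqslant\rho\qquad\text{for } t=\frac{2}{\mu_1+\mu_{n-1}} . \tag{3.7}$$

For large $k$ we have $\mathbf x_k^T\mathbf x^*>0$. Apply (2.4) with this $t$ and with $\mathbf y=\mathbf x_k/(\mathbf x_k^T\mathbf x^*)$. Then $\mathbf y=\mathbf x^*+\mathbf w_k$, where $\mathbf w_k\in\mathcal T$ and $\mathbf w_k\to0$. By the first formula in (3.6),

$$\mathbf y+t\nabla F(\mathbf y)=\mathbf x^*+(I-tH)\mathbf w_k+O(\|\mathbf w_k\|^2).$$

The second formula in (3.6), used at $\mathbf y$ and at $\mathbf y+t\nabla F(\mathbf y)$, now yields

$$\begin{aligned}
e_k&=\tfrac12\mathbf w_k^TH\mathbf w_k+O(\|\mathbf w_k\|^3),\\
e_{k+1}&\leqslant\tfrac12\mathbf w_k^TH(I-tH)^2\mathbf w_k+O(\|\mathbf w_k\|^3).
\end{aligned} \tag{3.8}$$

In an orthonormal eigenbasis of $H$ on $\mathcal T$, (3.7) shows that the second quadratic form is at most $\rho^2$ times the first. Thus $e_{k+1}\leqslant\rho^2e_k+O(\|\mathbf w_k\|^3)$. The first line of (3.8) also gives $e_k\geqslant\frac14\mu_{n-1}\|\mathbf w_k\|^2$ for large $k$, and (3.5) follows. □

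This proves [4, Theorem 4.5]. The proof in [4] also gives an explicit bound, $1-\mu_{n-1}/(2M+2L)$, for the asymptotic factor [4, (4.28)]. Here $M$ and $L$ are any constants such that

$$\|\nabla f(\mathbf x)\|\leqslant M,\qquad \|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|\leqslant L\|\mathbf x-\mathbf y\|\qquad\text{for all unit vectors } \mathbf x,\mathbf y. \tag{3.9}$$

We check that Theorem 3.3 improves this bound.

**Corollary 3.4**
Under Assumption 3.2 and (3.9),

$$\rho^2\leqslant1-\frac{\mu_{n-1}}{M+L}<1-\frac{\mu_{n-1}}{2M+2L}.$$

*Proof*
We have $|\lambda^*|=\|\nabla f(\mathbf x^*)\|\leqslant M$. For a unit vector $\mathbf w\in\mathcal T$, apply the Lipschitz bound to $\mathbf x^*\cos s+\mathbf w\sin s$ and $\mathbf x^*$, divide by $s$, and let $s\downarrow0$. This gives $\|\nabla^2f(\mathbf x^*)\mathbf w\|\leqslant L$. Hence $\mu_1\leqslant M+L$, and the claim follows from $\rho^2\leqslant\rho\leqslant1-\mu_{n-1}/\mu_1$. □

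*Remark 1*
Under Assumption 3.2, the vectors converge R-linearly as well. Indeed, $\mathbf x_k$ is the normalization of $\mathbf x^*+\mathbf w_k$, so $\|\mathbf x_k-\mathbf x^*\|=O(\|\mathbf w_k\|)=O(e_k^{1/2})$. By (3.5), $\limsup_k\|\mathbf x_k-\mathbf x^*\|^{1/k}\leqslant\rho$.

*Remark 2*
The proof of (3.5) uses the value $F(\mathbf x_{k+1})$ but not the position of $\mathbf x_{k+1}$. So even if the whole sequence does not converge, (3.5) holds as $k$ runs through any subsequence along which $\mathbf x_k$ tends to a point satisfying the second order condition in Assumption 3.2.

*Remark 3*
Replacing $\mathcal A$ by $-\mathcal A$ gives the corresponding results for the minimizing version of SSPM. As in [4], the limit $\lambda^*$ is not claimed to be an extreme Z-eigenvalue.

## 4. CONCLUSIONS AND DISCUSSIONS

Both parts of the convergence theorem for SSPM follow from (2.4). A derivative with respect to $t$ shows that accumulation points are Z-eigenvectors. Under Assumption 3.2, an expansion with respect to $\mathbf y$ gives the linear rate. The second step works because $I-tH$ commutes with $H$. The fixed step therefore contracts the quadratic form that measures the error in the objective value, and this is the quantity in which SSPM does at least as well.

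Compared with [4], the proof dispenses with the integral estimates and the case distinction of Lemma 4.2 there. It also dispenses with all of Lemma 4.4, including the estimate of the multipliers.

Compared with Smith's proof [7], it needs no geodesics, parallel translation or bounds for the covariant Hessian on a neighborhood. That proof combines estimates relating the error to the distance, the distance to the gradient, and the gradient to the gain. Here they are replaced by the single comparison (3.8). Moreover, the argument in [7] assumes that the limit is critical. As written, it gives at best the factor $1-(\mu_{n-1}/\mu_1)^2$, which is weaker than the bound of [4] when $\mu_{n-1}<\mu_1^2/(2M+2L)$. The present argument reaches the factor $\rho^2$ of [6] directly, without estimating the optimal stepsize or using the Kantorovich inequality.
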